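# The Connectivity Threshold for Survivable Node Clustering under Compatibility Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to a constant factor, how highly connected a physical network must be to guarantee a division into survivable clusters of mutually compatible nodes. The network has \(n\) nodes, each node is incompatible with at most \(\Delta\) others, and links join only compatible nodes. Every cluster must induce a \(k\)-connected subgraph, where \(k\) is fixed. Compatibility alone can force \(\Delta+1\) clusters. For large \(n\) and \(1\le\Delta\le n/\log^2 n\), the least node connectivity which guarantees that \(\Delta+1\) clusters suffice has order
\[
\Delta\log n+\min\{\Delta^2,\sqrt{n\Delta}\}.
\]
Connectivity of the same order allows two compatible hubs to be prescribed for each cluster and, for fixed \(\varepsilon>0\), gives each cluster at least \((1-\varepsilon)n/(\Delta+1)\) nodes. The main step shows that high connectivity survives the removal of all nodes in conflict with a sparse random sample. Explicit instances give matching lower bounds, even for the linear programming relaxation.

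**Key Words:** Network Design, Clustering, Node Connectivity, Conflict Graph, Connected Dominating Set

## 1. Introduction

In a two-level telecommunication network, the user nodes are divided into clusters, and each cluster becomes a local network attached to the backbone through its hubs. Park et al. (2000) modeled this division using two graphs on the same nodes. In the physical graph, each cluster must be connected well enough to survive failures. In the compatibility graph, each cluster must be a clique. Their model also places one or two hubs in each cluster and bounds the number and sizes of the clusters. They solved it by column generation and branch-and-cut.

In this paper we ask when these requirements can be met together. Compatibility tends to scatter a cluster over the network, while survivability requires the cluster to hold together without the nodes of other clusters. If each node is incompatible with at most \(\Delta\) others, greedy coloring gives \(\Delta+1\) compatible classes, and this number can be necessary. Our question is how much physical connectivity guarantees that survivability costs no additional cluster.

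Each requirement has been studied separately. Győri (1978) and Lovász (1977) proved that a \(q\)-connected graph can be divided into \(q\) connected parts with prescribed roots and sizes. Thomassen (1983) and Kühn and Osthus (2003) obtained highly connected parts from a connectivity assumption independent of the number of nodes. Swamy et al. (2024) gave formulations and algorithms for balanced partitions of this kind. For compatibility alone, Hajnal and Szemerédi (1970) showed that the \(\Delta+1\) classes can have equal sizes up to rounding, and Birken (2026) treated unequal sizes.

The closest results on sampling concern connected dominating sets; see Censor-Hillel et al. (2014) and Draganić and Krivelevich (2024). Censor-Hillel et al. (2017) proved that an independent sample of density \(p\) from a \(K\)-connected graph is \(\Omega(Kp^2)\)-connected with high probability, once \(Kp^2\) is a large multiple of \(\log n\). Christoph et al. (2026) obtained such a bound by thinning and sprinkling. These results have no compatibility constraint, and at density \(1/\Delta\) the condition asks for connectivity of order \(\Delta^2\log n\).

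Aharoni and Berger (2006), extending a method of Haxell (1995), handled conflicts between the elements of a matroid. This covers incompatible links in a spanning tree. Incompatible nodes are harder, since one node may be needed by arbitrarily many links. We know of no earlier threshold for the combined node problem.

We determine the order of this threshold for every fixed survivability requirement and all \(1\le\Delta\le n/\log^2 n\). It has three regimes:

| Conflict degree | Order of the threshold |
|---|---|
| \(1\le\Delta\le\log n\) | \(\Delta\log n\) |
| \(\log n\le\Delta\le n^{1/3}\) | \(\Delta^2\) |
| \(n^{1/3}\le\Delta\le n/\log^2n\) | \(\sqrt{n\Delta}\) |

In particular, no constant connectivity suffices, even when each node has at most one incompatible partner. Our results concern feasibility. We do not optimize traffic or the numerical constants.

Section 2 states the results and reduces the upper bound to a skeleton generation problem, which is analyzed in section 3. Section 4 constructs the clustering. Section 5 gives the worst-case instances, and section 6 lists the questions that remain.

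## 2. Formulation

An *instance* consists of a physical graph \(G\) and a *conflict graph* \(\Gamma\), both simple and on the same set \(V\) of \(n\) nodes. The edges of \(\Gamma\) are the incompatible pairs. Its maximum degree is the *conflict degree*. We assume that \(G\) and \(\Gamma\) have no common edge: a link between incompatible nodes can serve no cluster, so it is deleted before connectivity is measured. Connectivity means node connectivity, and logarithms are natural unless a base is shown.

For a given \(k\ge1\), a *feasible cluster* is a conflict-free set of nodes that induces a \(k\)-connected subgraph of \(G\). A *clustering* is a partition of \(V\) into feasible clusters. Let \(\kappa_k(n,\Delta)\) be the least \(K\) such that every instance with \(n\) nodes, conflict degree at most \(\Delta\), and a \(K\)-connected physical graph has a clustering with at most \(\Delta+1\) clusters.

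**Theorem 1.** Fix \(k\ge1\). For all sufficiently large \(n\) and all \(1\le\Delta\le n/\log^2n\),
\[
\kappa_k(n,\Delta)=\Theta\bigl(\Delta\log n+\min\{\Delta^2,\sqrt{n\Delta}\}\bigr),
\]
where the implied constants depend only on \(k\).

The upper bound follows from a stronger result that includes hubs and sizes.

**Theorem 2.** For every \(0<\varepsilon\le1/2\) there is a constant \(C\) with the following property. Let \(k,\Delta\ge1\) and \(q\ge\Delta+1\). Consider an instance of conflict degree at most \(\Delta\) whose physical graph is \(K\)-connected, where
\[
K\ge C\bigl(kq\log n+\min\{k^2q\Delta,\sqrt{kqn}\}\bigr). \tag{2.1}
\]
Let \(q\) disjoint hub pairs be given, each consisting of two compatible nodes.

(a) There is a clustering \(V_1,\dots,V_q\) in which \(V_i\) contains the \(i\)th hub pair and \(|V_i|\ge(1-\varepsilon)n/q\) for all \(i\).

(b) Let \(n_1,\dots,n_q\) be integers with sum \(n\) and \(\varepsilon n/q\le n_i\le n/(3\Delta)\). There is a clustering \(V_1,\dots,V_q\) in which \(V_i\) contains the \(i\)th hub pair and \(|V_i|=n_i\) for all \(i\).

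### Skeleton Generation Problem

Until the end of section 4 we assume the hypotheses of Theorem 2, with \(C\) sufficiently large in terms of \(\varepsilon\).

Obtain \(G_i\) from \(G\) by deleting the hubs of the other pairs and all nodes in conflict with a hub of the \(i\)th pair. At most \(4q\) nodes are deleted, so \(G_i\) is \(K_0\)-connected, where \(K_0=\lfloor K/2\rfloor\).

Take \(k\) disjoint copies of each \(G_i\), and call them the *layers of cluster \(i\)*. Let \(X\) be the set of nodes of all \(kq\) layers, and let \(N=|X|\le n^2\). Define a graph \(\Lambda\) on \(X\) by joining two nodes in either of the following cases:

- they are copies of the same node of \(G\);
- they are copies of incompatible nodes and lie in layers of the same cluster.

No edge of a layer is an edge of \(\Lambda\). Put
\[
\eta=\varepsilon^2/5,\qquad d=\lceil kq/\eta\rceil,\qquad p=\frac1{100d},\qquad R=pK_0 .
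\]
Every degree in \(\Lambda\) is at most \(kq+k\Delta\le d\). By (2.1), the choice of \(C\) makes \(R/\log N\) as large as we need.

The *skeleton generation problem* asks for a \(\Lambda\)-independent set \(Z\subseteq X\) whose intersection with each layer is connected, dominates that layer, and has between \(2\) and \(9pn\) nodes.

Given such a set, the *skeleton* \(S_i\subseteq V\) consists of the \(i\)th hub pair and the nodes having a copy in \(Z\) in a layer of cluster \(i\). The skeletons are disjoint and conflict-free, and
\[
|S_i|\le9kpn+2\le\eta n/q. \tag{2.2}
\]

Moreover, *every conflict-free set containing \(S_i\) and no hub of another pair is a feasible cluster*. Such a set lies in \(G_i\), has more than \(k\) nodes, and contains \(k\) disjoint connected dominating sets of \(G_i\). The deletion of fewer than \(k\) nodes leaves one of these sets intact, and it connects all the remaining nodes.

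## 3. Analysis of the Skeleton Generation Problem

A sparse random sample will supply a dominating set in every layer. The difficulty is to connect its components without creating conflicts. We first reduce the links that must be considered, and then study which of them survive sampling.

### 3.1. Preprocessing the Connectivity Constraints

Consider a set of nodes partitioned into *groups*, one of which is the root. A *pointer* is an ordered pair \((x,y)\) of nodes that lie in different groups and are not adjacent in \(\Lambda\). Its tail is \(x\) and its head is \(y\). A set of pointers is a *pointer system of order \(m\)* if

- no two pointers have the same tail;
- every nonempty union of non-root groups is left by at least \(m\) pointers with distinct heads.

The next proposition uses the path-replacement argument for rooted connectivity; compare Lovász (1973).

**Proposition 1.** Let \(G'\) be an \(m\)-connected subgraph of a layer, with its nodes partitioned into groups of size at least \(m\). For any choice of root, there is a pointer system of order \(m\) whose pointers are edges of \(G'\).

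**Proof.** Call a set of pointers *sufficient* if every nonempty union \(P\) of non-root groups is left by \(m\) pointers with distinct tails and distinct heads. Start with both orientations of all edges between groups. This set is sufficient by König's theorem, since \(G'\) is \(m\)-connected and both \(P\) and its complement have at least \(m\) nodes.

Given a sufficient set, form a digraph whose vertices are the groups and two *ports* \(v^+,v^-\) for each node \(v\). There is an arc from the group of \(v\) to \(v^+\), an arc from \(v^-\) to the group of \(v\), and an arc from \(x^+\) to \(y^-\) for each pointer \((x,y)\).

Let \(Q\) be a non-root group. Deleting fewer than \(m\) ports cannot separate \(Q\) from the root. Otherwise the groups still reachable from \(Q\) would form a union \(P\), and each of its \(m\) pointers would have lost a different port. By Menger's theorem there are \(m\) paths from \(Q\) to the root, no two sharing a port. These paths use exactly \(m\) pointers with tail in \(Q\), and those tails are distinct. Discard all other pointers with tail in \(Q\).

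The set remains sufficient. A union not containing \(Q\) has lost no outgoing pointer, and a union containing \(Q\) is left by all \(m\) paths. Repeat this for every non-root group, and discard the pointers with tail in the root. ∎

We obtain large groups from a dominating set. For each node \(v\) of a layer \(L\), fix a set \(O(v)\) of \(K_0\) neighbors in \(L\), and put \(I(v)=\{x:v\in O(x)\}\). A set \(D\subseteq V(L)\) is *regular* if, for all \(v\in V(L)\),
\[
R/8\le|O(v)\cap D|\le3R,\qquad |I(v)\cap D|\le2p|I(v)|+R/16. \tag{3.1}
\]
Let \(K_1=\lfloor K_0/1200\rfloor\).

**Proposition 2.** Let \(D\subseteq W\subseteq V(L)\). Suppose that \(D\) is regular and
\[
|I(v)\setminus W|\le|I(v)|/50+K_0/100\quad\text{for all }v\in V(L). \tag{3.2}
\]
Then \(W\) can be partitioned into groups of size at least \(K_1\), one for each component of \(L[D]\). Each group contains its component, called its *anchor*, and every node of the group has a neighbor in the anchor.

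**Proof.** Let \(S\) be the union of \(j\) components of \(L[D]\). By (3.1), \(|S|\ge jR/8\) and
\[
\frac R8|S|\le\sum_{v\in S}|O(v)\cap D|=\sum_{v\in S}|I(v)\cap D|\le2p\sum_{v\in S}|I(v)|+\frac R{16}|S|.
\]
Thus \(\sum_{v\in S}|I(v)|\ge K_0|S|/32\), and (3.2) gives
\[
\sum_{v\in S}|I(v)\cap W|\ge K_0|S|/50.
\]
Each node is counted at most \(3R\) times in this sum. Hence at least \(jK_0/1200\) nodes of \(W\) have a neighbor in \(S\).

By Hall's theorem we can assign \(K_1\) such nodes to each component, using no node twice. Assign every remaining node of \(W\) to any component in which it has a neighbor. A node of \(D\) is necessarily assigned to its own component. ∎

### 3.2. Connectivity under Conflicting Samples

An *\(r\)-random* set contains each node independently with probability \(r\). For \(T\subseteq X\), let \(W(T)\) be the set of nodes with no \(\Lambda\)-neighbor in \(T\).

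Fix a pointer system. A pointer is *unblocked* if both its ends lie in \(W(T)\). It is *live for \((H,T)\)* if it is unblocked and its head lies in \(H\). The live pointers form an undirected multigraph on the groups. Let \(f(H,T)\) be its number of components minus one. Then \(f\) is nonincreasing in \(H\) and nondecreasing in \(T\).

The next proposition holds for any graph \(\Lambda\) of maximum degree at most \(d\). Its proof uses the differentiation formula of Russo (1981). Here and in Proposition 4, we detect small cuts by random thinning, a standard device in percolation that is also used by Christoph et al. (2026).

**Proposition 3.** Consider a pointer system of order \(m\) with at most \(N\) groups.

(a) Let \(H\) be \(s\)-random and \(T\) be \(r\)-random, independently, with \(s\le p\) and \(r\le2p\). Then
\[
\mathbb E f(H,T)\le Ne^{-sm/2}.
\]

(b) Let \(T\) be \(p\)-random. With probability at least \(1-Ne^{-pm/8}\), every division of the groups into two nonempty sets is crossed by more than \(pm/8\) pointers that are live for \((T,T)\).

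**Proof.** (a) Write \(F(s,r)=\mathbb E f(H,T)\). We first derive a differential inequality, valid for all \(r\le1/(8d)\).

For each nonempty union \(P\) of non-root groups, fix a set \(M_P\) of \(m\) pointers leaving \(P\) with distinct heads. Their \(2m\) ends are distinct. Let \(m_u\) be the number of these pointers with an end adjacent to \(u\) in \(\Lambda\). Then \(m_u\le d\) and \(\sum_u m_u\le2md\).

Let \(\mathcal C_P\) be the event that \(P\) is a component of the live multigraph. On this event, call \(u\in T\) *critical* if \(P\) ceases to be a component when \(u\) is removed from \(T\). Let \(b_P\) count the critical nodes, and let \(a_P\) count the unblocked pointers in \(M_P\). Put \(a_P=b_P=0\) outside \(\mathcal C_P\). On \(\mathcal C_P\) we have
\[
m\le a_P+db_P+\sum_{u\in T\text{ not critical}}m_u .
\]
Removing a noncritical node from \(T\) preserves \(\mathcal C_P\). Therefore
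\[
\Pr(\mathcal C_P,\ u\in T,\ u\text{ not critical})\le\frac r{1-r}\Pr(\mathcal C_P)\le2r\Pr(\mathcal C_P).
\]
Since \(4rdm\le m/2\), taking expectations and summing over \(P\) gives
\[
\frac m2F\le\mathbb E\sum_Pa_P+d\,\mathbb E\sum_Pb_P. \tag{3.3}
\]

A pointer counted by \(a_P\) has its head outside \(H\). The counted pointers with a given head \(y\) leave different components, none of which contains \(y\). Adding \(y\) to \(H\) merges all these components with that of \(y\). Hence
\[
\mathbb E\sum_Pa_P\le\mathbb E\sum_{y\notin H}\bigl(f(H,T)-f(H+y,T)\bigr)=-(1-s)\frac{\partial F}{\partial s}\le-\frac{\partial F}{\partial s}.
\]
If \(u\) is critical for \(j\) components, its removal from \(T\) lowers \(f\) by at least \(j/2\). Hence
\[
\mathbb E\sum_Pb_P\le2\,\mathbb E\sum_{u\in T}\bigl(f(H,T)-f(H,T-u)\bigr)=2r\frac{\partial F}{\partial r}.
\]
Substituting in (3.3), we obtain
\[
\frac{\partial F}{\partial s}-2dr\frac{\partial F}{\partial r}\le-\frac m2F. \tag{3.4}
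\]

Now fix \(s\le p\) and \(r\le2p\), and put \(\psi(t)=F(t,re^{2d(s-t)})\) for \(0\le t\le s\). The second argument stays below \(1/(8d)\), so (3.4) gives \(\psi'\le-m\psi/2\). Since \(\psi(0)\le N\), part (a) follows.

(b) Obtain \(H\) by keeping each node of \(T\) independently with probability \(1/2\). We claim that
\[
\mathbb E f(H,T)\le F(p/2,p). \tag{3.5}
\]

Fix the status of every node except \(u\). Write \(f_{ht}\) for the value of \(f\) when the indicators of \(u\in H\) and \(u\in T\) are \(h\) and \(t\). The node \(u\) blocks no pointer with head \(u\), because the ends of a pointer are not adjacent in \(\Lambda\). Thus putting \(u\) into \(H\) adds the same live pointers for both values of \(t\). Adding a fixed set of edges lowers the number of components at least as much in a spanning subgraph as in the whole graph. Consequently
\[
f_{11}-f_{10}-f_{01}+f_{00}\le0.
\]

This expression is the coefficient of \(ht\) in \(f_{ht}\), and our indicators satisfy \(\mathbb E(ht)\ge\mathbb Eh\,\mathbb Et\). Replacing them by independent indicators with the same means therefore does not decrease \(\mathbb Ef\). Doing this for one node after another proves (3.5).

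If some division is crossed by at most \(pm/8\) pointers live for \((T,T)\), then \(H\) misses all their heads with probability at least \(2^{-pm/8}\). In that case \(f(H,T)\ge1\). By (3.5) and part (a), such a division exists with probability at most
\[
2^{pm/8}Ne^{-pm/4}\le Ne^{-pm/8}.\qquad∎
\]

Proposition 3 requires the pointers to be fixed before \(T\) is drawn. However, the groups we intend to use depend on \(T\). We resolve this circularity with an auxiliary sample, which defines groups while revealing little about \(T\).

We use the following Chernoff bounds for a sum \(\xi\) of independent variables with values in \([0,1]\):
\[
\Pr(\xi\ge2\mathbb E\xi+t)\le e^{-t},\qquad \Pr(\xi\le\mathbb E\xi/2)\le e^{-\mathbb E\xi/8}. \tag{3.6}
\]
Let \(K_2=\lfloor K_0/10^5\rfloor\).

**Proposition 4.** There is a set \(T\subseteq X\) for which \(W=W(T)\) and \(D=T\cap W\) have the following properties in every layer \(L\).

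(a) \(D\cap V(L)\) is regular and has at most \(3pn\) nodes.

(b) \(W\cap V(L)\) satisfies (3.2).

(c) \(W\cap V(L)\) induces a \(K_2\)-connected subgraph of \(L\).

**Proof.** Let \(T\) be \(p\)-random, and fix a layer \(L\). For a fixed set \(S\subseteq X\),
\[
|S\setminus W|\le\sum_{u\in T}|S\cap N_\Lambda(u)|.
\]
The terms are at most \(d\), and the sum has mean at most \(pd|S|\). By (3.6), with probability at least \(1-e^{-R}\),
\[
|S\setminus W|\le|S|/50+K_0/100. \tag{3.7}
\]
Taking \(S=I(v)\) gives (b). The upper bounds in (a) follow from (3.6), since \(D\subseteq T\).

For the lower bound in (3.1), use a pointer system with two groups. Its root is \(O(v)\). The other group consists of \(K_0\) new nodes, isolated in \(\Lambda\), pointing to different nodes of \(O(v)\). The number of pointers live for \((T,T)\) is \(|O(v)\cap D|\), so Proposition 3(b) applies. Altogether, (a) or (b) fails in \(L\) with probability \(O(N^2e^{-R/16})\).

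For (c), write \(W_L=W\cap V(L)\). Given \(T\), let \(B\) be a \(p\)-random subset of \(W_L\). Applying (3.7) to each \(O(v)\), and then applying (3.6), gives
\[
\Pr(B\text{ is not regular})\le4Ne^{-R/16}. \tag{3.8}
\]
For each regular set \(B\), apply Proposition 2 to \(B\subseteq V(L)\) to partition *all* of \(V(L)\) into groups. Then use Proposition 1 to fix a pointer system of order \(K_1\). These choices depend only on \(B\).

Conditional on \(B\), the probability of a set \(T\) is proportional to
\[
p^{|T|}(1-p)^{N-|T|}(1-p)^{|W(T)\cap V(L)|}\,\mathbf 1[B\subseteq W(T)].
\]
Adding a node to \(T\) removes at most \(d\) nodes from \(W(T)\), so it multiplies this expression by at most \(p(1-p)^{-d-1}\le2p\). Thus each node belongs to \(T\) with conditional probability at most \(2p\), whatever the status of the others. By exposing the nodes one at a time, we see that the conditional law of \(T\) is stochastically dominated by that of a \(2p\)-random set.

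Let \(H\) be \(p\)-random and independent of \((T,B)\). Since \(f\) is nondecreasing in \(T\), Proposition 3(a) gives
\[
\Pr(B\text{ is regular and }f(H,T)\ge1)\le Ne^{-pK_1/2}. \tag{3.9}
\]

Let \(\mathcal B\) be the event that \(L[W_L]-S\) is disconnected for some \(S\subseteq W_L\) with \(|S|<K_2\). On this event, choose \(S\) as a function of \(T\). Suppose also that

- \(B\) is regular and avoids \(S\);
- \(H\) avoids \(S\) and the heads of all pointers with tail in \(S\).

Each anchor then lies in one component of \(L[W_L]-S\). Every node of \(W_L\setminus S\) lies in the same component as the anchor of its group, so every component contains an anchor. A live pointer has both ends in \(W_L\setminus S\), and so joins groups whose anchors lie in the same component. It follows that \(f(H,T)\ge1\).

The set \(B\) has to avoid at most \(K_2\) nodes. Since tails are distinct, \(H\) has to avoid at most \(2K_2\) nodes. By (3.8) and (3.9),
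\[
\Pr(\mathcal B)\le(1-p)^{-3K_2}\bigl(Ne^{-pK_1/2}+4Ne^{-R/16}\bigr)\le5Ne^{-R/4000}.
\]
When (a) and (b) hold, Proposition 2 gives \(|W_L|\ge K_1>K_2\), so (c) holds outside \(\mathcal B\). Since \(R/\log N\) is large, a union bound over the layers completes the proof. ∎

### 3.3. Conflict-Free Spanning Trees

The last ingredient is a special case of the results of Aharoni and Berger (2006). For completeness, we include a proof by the method of Haxell (1995).

**Proposition 5.** Let \(b\ge1\), and let \(J\) be a multigraph whose components are single vertices or are \(4b\)-edge-connected. Suppose that each edge is in conflict with at most \(b\) other edges, the relation being symmetric. Then we can choose a spanning tree in every component so that no two chosen edges are in conflict.

**Proof.** See the Appendix.

## 4. Construction of the Clustering

We now prove Theorem 2. Fix \(W\) and \(D\) from Proposition 4. No edge of \(\Lambda\) joins \(D\) to \(W\); in particular, \(D\) is independent. By Proposition 2, the nodes of \(W\) in each layer are divided into at most \(n/K_1\) groups, whose anchors are the components of \(D\) in that layer.

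We connect the anchors by adding at most two nodes of \(W\) per anchor, keeping the whole set independent in \(\Lambda\). The resulting set \(Z\) solves the skeleton generation problem, since \(D\) dominates each layer and has between \(2\) and \(3pn\) nodes in it. The method depends on which term attains the minimum in (2.1).

**Connecting the anchors when \(K\ge C\sqrt{kqn}\)**

Start with \(Z=D\), and suppose that \(Z\) is disconnected in some layer \(L\). Each node added so far excludes at most one node of \(L\) as a copy of itself. If it belongs to a layer of the same cluster, it excludes at most \(\Delta\) more. Hence the number of excluded nodes is at most
\[
(2n/K_1)(kq+k\Delta)<K_2.
\]

Delete these nodes from \(L[W\cap V(L)]\). The remaining graph is connected and contains \(Z\cap V(L)\). Assign each of its nodes to a component of \(L[Z\cap V(L)]\) that contains it or is adjacent to it. Some edge has its ends assigned to different components. Add both ends to \(Z\).

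The two ends are not adjacent in \(\Lambda\), so \(Z\) stays independent. Its number of components in \(L\) decreases. Repeating this step connects every layer.

**Connecting the anchors when \(K\ge Ckq(k\Delta+\log n)\)**

By Propositions 1 and 4(c), the groups of each layer carry a pointer system of order \(K_2\) whose pointers are edges of the layer. Draw a new \(p\)-random set \(T'\subseteq X\). Let \(J\) be the multigraph on all the groups formed by the pointers live for \((T',T')\). By Proposition 3(b), with probability at least \(3/4\), every cut of \(J\) within a layer has more than \(pK_2/8\) edges.

Declare two edges of \(J\) to be in conflict when their tails are adjacent in \(\Lambda\). For a fixed node \(v\) of \(G\), at most \(kq\) pointers have a copy of \(v\) as their tail. Their heads lie in different layers, so they belong to \(T'\) independently. By (3.6), with probability at least \(1-1/n\), at most \(3\log n\) of these pointers are live, simultaneously for all \(v\).

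Fix \(T'\) for which both conclusions hold. Every edge of \(J\) is in conflict with at most \(b=k\Delta+\lceil3\log n\rceil\) others, and \(pK_2/8\ge4b\) when \(C\) is large. Proposition 5 gives a spanning tree on the groups of each layer, with no conflict among the chosen pointers.

Let \(Z\) consist of \(D\) and both ends of every chosen pointer. This set is independent in \(\Lambda\):

- all ends lie in \(W\), so none is adjacent to \(D\);
- all ends lie in \(W(T')\) and all heads lie in \(T'\), so no head is adjacent to another end;
- no two tails are adjacent, by the choice of the trees.

Every end has a neighbor in the anchor of its group. Hence \(Z\) is connected in every layer.

In both cases we obtain skeletons \(S_1,\dots,S_q\) satisfying (2.2). As shown in section 2, any partition into conflict-free sets \(V_i\supseteq S_i\) is a clustering. It remains to arrange the sizes.

**Completing the clusters in part (a)**

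Put \(s=n/q\) and \(\ell=\lceil(1-\varepsilon)s\rceil\). Since \(n>K\), we may assume that \(\lfloor s\rfloor-\ell\ge\varepsilon s/2\).

The theorem of Hajnal and Szemerédi (1970) states that a graph of maximum degree less than \(q\) has a proper \(q\)-coloring whose class sizes differ by at most one. Apply it to \(\Gamma\), and match the classes to the skeletons by a uniformly random bijection. The expected number of nodes in conflict with the skeleton matched to their class is at most
\[
\sum_i\Delta|S_i|/q\le\eta n.
\]
Choose a bijection with at most this many such nodes. Remove these nodes and all skeleton nodes from the classes. Let \(V_i\) be the union of \(S_i\) and what remains of its class. Then
\[
\sum_i\max\{0,\lfloor s\rfloor-|V_i|\}\le2\eta n. \tag{4.1}
\]

Suppose that \(|V_j|<\ell\). Fewer than \((1-\varepsilon)n\) nodes belong to \(V_j\) or are in conflict with it. At most \(\eta n\) nodes belong to skeletons. By (4.1), the sets \(V_i\) of size at most \(\ell\) together contain at most \(4\eta n/\varepsilon\) nodes. Since \(\eta+4\eta/\varepsilon\le\varepsilon\), some node is of none of these three kinds. Move it to \(V_j\).

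This preserves (4.1) and takes no set below size \(\ell\). After finitely many moves, all sets have at least \(\ell\) nodes. Finally, add the unassigned nodes one at a time to sets with which they have no conflict. This is possible because \(q>\Delta\).

**Completing the clusters in part (b)**

Choose disjoint conflict-free sets \(V_i\supseteq S_i\) with \(|V_i|\le n_i\), covering as many nodes as possible. Such sets exist by (2.2). Suppose that a node \(v\) is uncovered, and choose \(j\) with \(|V_j|<n_j\). By maximality, \(v\) is in conflict with a node of \(V_j\).

The sets containing a node in conflict with \(v\) have at most \(n/3\) nodes in total. At most \(n/3\) nodes are in conflict with \(V_j\), and at most \(n/20\) belong to skeletons. Choose a node \(u\) outside these three collections.

If \(u\) is uncovered, add it to \(V_j\). If \(u\in V_i\), move \(u\) to \(V_j\) and add \(v\) to \(V_i\). Either step contradicts maximality. Thus all nodes are covered and \(|V_i|=n_i\) for all \(i\). This proves Theorem 2. ∎

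## 5. Worst-Case Results

### 5.1. Two Families of Instances

In the first family, every conflict-free set fails to cross some gap in a long corridor.

**Proposition 6.** Let \(h,\Delta\ge1\), \(K=h\Delta\), and \(n\ge7K^22^h\). There is a \(K\)-connected instance with \(n\) nodes and conflict degree \(\Delta\) in which every partition into connected conflict-free sets has at least \(K\) parts. For \(k\ge2\), the instance has no clustering at all.

**Proof.** A *corridor* has blocks \(B_0,\dots,B_{2^h}\), each a physical clique of \(K\) nodes. Identify the \(2^h\) gaps between consecutive blocks, in order, with the leaves of a complete binary tree of depth \(h\).

For every non-root vertex \(w\) of the tree, add a set \(Z_w\) of \(\Delta\) nodes. Join these nodes to all nodes of every block bordering a gap at or below \(w\). For each pair of siblings \(w,w'\), put every node of \(Z_w\) in conflict with every node of \(Z_{w'}\).

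Each gap is bridged by \(h\Delta=K\) nodes. After fewer than \(K\) deletions, every block and every gap retains a node, so the corridor is \(K\)-connected. On the other hand, a conflict-free set misses one of \(Z_w,Z_{w'}\) for each pair of siblings. Descending the tree through the missed sets, we reach a gap at which it has no bridging node. Thus no conflict-free path in the corridor joins its first and last blocks.

Take \(2K\) corridors and identify their last blocks. Add a node \(v\) with one neighbor in the first block of each of \(K\) corridors. This uses at most \(7K^22^h\) nodes. Enlarge the common last block to obtain \(n\) nodes. The resulting graph is \(K\)-connected.

Choose one node from the first block of each of the other \(K\) corridors. No two of these nodes lie in a connected conflict-free set. Also, every cycle through \(v\) traverses a corridor, so \(v\) lies in no feasible cluster when \(k\ge2\). ∎

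In the second family, many clusters must reach the same districts. Each gateway touches every district, but conflicts restrict how many it can serve.

**Proposition 7.** Let \(2\le g\le\Delta+1\), \(m\ge1\), and \(n\ge2mg^2(\Delta+1)\). Put \(K=g(\Delta+1)-1\). There is a \(K\)-connected instance with \(n\) nodes and conflict degree \(\Delta\) in which every partition into connected conflict-free sets has at least \(\Delta+1+m\) parts.

**Proof.** Start with a central physical clique containing *gateways* \(y_1,\dots,y_K\). A *district* consists of a physical clique \(x_1,\dots,x_K\) and \(\Delta+1\) pairwise incompatible nodes, each adjacent to every \(x_l\). Attach the district by the links \(x_ly_l\).

Take \(m\) batches of \(g\) districts. Within each batch, make the \(g\) nodes with the same index \(l\) pairwise incompatible. This requires
\[
K+mg(K+\Delta+1)\le2mg^2(\Delta+1)
\]
nodes. Put any remaining nodes in the central clique. After fewer than \(K\) deletions, each district retains a link to the center, so the graph is \(K\)-connected.

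Consider a partition into connected conflict-free sets. Each district meets at least \(\Delta+1\) parts. A part that meets a district without being contained in it includes both ends of one of that district's links \(x_ly_l\). Within a batch, a gateway can serve only one such pair of a part and a district, since it belongs to one part and its neighbors in the batch are pairwise incompatible.

There are fewer than \(g(\Delta+1)\) gateways. Hence each batch has a district containing an entire part. Choose one such part in each batch. A district containing none of these \(m\) parts meets at least \(\Delta+1\) others. ∎

### 5.2. The Threshold

**Proof of Theorem 1.** For the upper bound, apply Theorem 2(a) with \(q=\Delta+1\) and \(\varepsilon=1/2\). Any \(q\) disjoint links can serve as the hub pairs.

For the lower bound, first suppose that \(\Delta\le\log n\). The term \(\Delta\log n\) then dominates. For large \(n\), Proposition 6 applies with \(h=\lfloor\frac12\log_2n\rfloor\). It gives an instance of connectivity \(\Omega(\Delta\log n)\) that cannot be divided into \(\Delta+1\) feasible clusters.

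If \(\log n\le\Delta\le n/\log^2n\), the term \(\min\{\Delta^2,\sqrt{n\Delta}\}\) dominates. Apply Proposition 7 with \(m=1\) and
\[
g=\min\Bigl\{\Delta+1,\ \bigl\lfloor\sqrt{n/(2\Delta+2)}\bigr\rfloor\Bigr\}.
\]
For large \(n\) we have \(g\ge2\), and \(g(\Delta+1)-1\) has the required order. ∎

Theorem 1 remains true if clusters must be \(k\)-edge-connected. The upper bound provides a stronger property, and the lower bounds use only connectedness.

The same order is also the threshold for the linear programming relaxation of the set partitioning model. This relaxation assigns nonnegative weights to feasible clusters, with weight one at each node and total weight at most \(\Delta+1\). In Proposition 6, the \(K\) chosen nodes require total weight \(K\). In Proposition 7, the incompatible nodes of any district already require total weight \(\Delta+1\). Every cluster of positive weight must therefore meet every district and contain at least \(g\) gateways. This would give \(g(\Delta+1)\le K\), which is false.

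Finally, let \(k\ge2\) and allow at most \(q\) clusters, where \(\Delta+1\le q\le n/(2(\Delta+1)^3)\). The threshold still has the same order. This follows from Proposition 6 and from Proposition 7 with \(g=\Delta+1\) and \(m=q\).

## 6. Concluding Remarks

For fixed \(k\) and conflict degree \(1\le\Delta\le n/\log^2n\), we have found the order of the connectivity which guarantees a survivable clustering with at most \(\Delta+1\) clusters. Two obstructions determine it: a long sequence of gaps, and competition for gateways. Prescribing compatible hub pairs, and requiring every cluster to have nearly the average size or more, changes only the constant.

Several questions remain. We have not determined the threshold when \(\Delta>n/\log^2n\), or its exact dependence on \(k\). Theorem 2(b) gives sizes equal up to rounding when \(q\ge4\Delta\). Obtaining this for \(q=\Delta+1\) would give an exact survivable version of the Hajnal–Szemerédi theorem. It would also be useful to replace the exchange argument in Proposition 5, for which we claim no polynomial running time, by an efficient algorithm. The construction could then supply initial feasible solutions for column generation on networks satisfying (2.1).

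## Appendix: Proof of Proposition 5

Say that a forest *spans* an edge if it connects the ends of that edge. Let \(I\) be a largest conflict-free forest, and suppose that it does not span all edges of \(J\).

For edges \(e_1,\dots,e_t\) outside \(I\), let \(Y_j\) be the set of edges of \(I\) in conflict with \(e_j\). Call the sequence a *chain* if \(Y_1,\dots,Y_{t-1}\) are nonempty and, for every \(j\),

- \(I\setminus(Y_1\cup\dots\cup Y_{j-1})\) does not span \(e_j\);
- \(e_j\) is in conflict with no edge of \(\{e_i\}\cup Y_i\) for any \(i<j\).

The sets \(Y_j\) are disjoint. The chain is *complete* if \(t\ge1\) and \(Y_t=\emptyset\).

Every incomplete chain, including the empty one, can be extended. Put \(y=\sum_j|Y_j|\ge t\). The forest \(I\setminus\bigcup_jY_j\) has at least \(y+1\) more components than \(J\). By the edge connectivity assumption, it fails to span at least \(2b(y+1)\) edges. At most \(b(t+y)\le2by\) edges are in conflict with some \(e_j\) or with an edge of some \(Y_j\). Thus there is an unspanned edge with no such conflict. It is neither an edge of \(I\) nor an earlier \(e_j\), so it extends the chain. Since the sets \(Y_j\) are disjoint subsets of \(I\), repeated extension ends in a complete chain.

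Among all largest conflict-free forests and their complete chains, choose one for which \((|Y_1|,\dots,|Y_t|)\) is lexicographically least. The set \(I+e_t\) is conflict-free, so it contains a cycle. By the first chain condition, this cycle meets some \(Y_j\). Take the least such \(j\), and let \(e\in Y_j\) lie on the cycle.

Then \(I'=I-e+e_t\) is another largest conflict-free forest. For each \(i\le j\), deleting \(Y_1\cup\dots\cup Y_{i-1}\) from \(I\) and from \(I'\) leaves forests with the same components, because the cycle avoids these sets. Also, \(e_t\) is in conflict with none of \(e_1,\dots,e_j\). Hence \(e_1,\dots,e_j\) is a chain for \(I'\), with conflict sets \(Y_1,\dots,Y_{j-1},Y_j-e\). Extending it to a complete chain, if necessary, gives a lexicographically smaller sequence. This is a contradiction. ∎

## References

Aharoni, R. and E. Berger (2006), "The Intersection of a Matroid and a Simplicial Complex," *Transactions of the American Mathematical Society*, 358, 4895–4917.

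Birken, M. (2026), "A Hajnal–Szemerédi Theorem for Skewed Colorings," arXiv:2609.18629.

Censor-Hillel, K., M. Ghaffari, and F. Kuhn (2014), "A New Perspective on Vertex Connectivity," *Proceedings of the 25th ACM-SIAM Symposium on Discrete Algorithms*, 546–561.

Censor-Hillel, K., M. Ghaffari, G. Giakkoupis, B. Haeupler, and F. Kuhn (2017), "Tight Bounds on Vertex Connectivity under Sampling," *ACM Transactions on Algorithms*, 13(2).

Christoph, M., Z. Hunter, and B. Sudakov (2026), "Thinning and Sprinkling: From Robust Sampling to Almost Hamiltonicity," arXiv:2609.30165.

Draganić, N. and M. Krivelevich (2024), "Disjoint Connected Dominating Sets in Pseudorandom Graphs," arXiv:2410.16072.

Győri, E. (1978), "On Division of Graphs to Connected Subgraphs," *Colloquia Mathematica Societatis János Bolyai*, 18, 485–494.

Hajnal, A. and E. Szemerédi (1970), "Proof of a Conjecture of P. Erdős," *Combinatorial Theory and Its Applications II*, North-Holland, 601–623.

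Haxell, P. E. (1995), "A Condition for Matchability in Hypergraphs," *Graphs and Combinatorics*, 11, 245–248.

Kühn, D. and D. Osthus (2003), "Partitions of Graphs with High Minimum Degree or Connectivity," *Journal of Combinatorial Theory, Series B*, 88, 29–43.

Lovász, L. (1973), "Connectivity in Digraphs," *Journal of Combinatorial Theory, Series B*, 15, 174–177.

Lovász, L. (1977), "A Homology Theory for Spanning Trees of a Graph," *Acta Mathematica Academiae Scientiarum Hungaricae*, 30, 241–251.

Park, K., K. Lee, S. Park, and H. Lee (2000), "Telecommunication Node Clustering with Node Compatibility and Network Survivability Requirements," *Management Science*, 46, 363–374.

Russo, L. (1981), "On the Critical Percolation Probabilities," *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, 56, 229–237.

Swamy, R., D. M. King, and S. H. Jacobson (2024), "Highly Connected Graph Partitioning: Exact Formulation and Solution Methods," arXiv:2406.08329.

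Thomassen, C. (1983), "Graph Decomposition with Constraints on the Connectivity and Minimum Degree," *Journal of Graph Theory*, 7, 165–167.
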